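\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sig}{\widehat{\boldsymbol{\Sigma}}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Compressive estimation of the sample covariance matrix beyond the square-root rate}
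\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately the sample covariance matrix of $n$ fixed vectors in $\RR^p$ can be estimated when each vector is seen through its own $m$ random linear measurements. Existing assumption-free estimators have error decaying like $N^{-1/2}$, where $N=nm/p$. We construct an exactly unbiased estimator that decodes the samples jointly. For $m\gtrsim\log n$ and every data set, it satisfies the best known error bound with the norm of each sample replaced by the distance to its $O(p/m)$-th nearest neighbor. The estimator is locally minimax around every data set, up to constants and a term of order $1/N$, even when compared with adaptive measurement schemes. For data of intrinsic dimension $d\ge3$, this gives the minimax rate $N^{-1/2-1/d}$. The estimator uses exhaustive search, and we give polynomial-time versions when part of the projection matrix is shared or when $m$ exceeds $\sqrt p$ by a polylogarithmic factor. Finally, for a fixed number of Gaussian measurements, we prove that error $o(n^{-1/2})$ is attainable if and only if $m>d$. Above this threshold, compression causes no asymptotic loss for the covariance or for any other smooth average of the data.
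\end{abstract}

\section{Introduction}\label{intro}

Compressive learning replaces each data sample by a few random linear measurements and draws inferences from these alone. Its basic question is how much accuracy is lost in exchange for the savings at the sensor. The sample covariance matrix is a natural test case, because principal component analysis and least squares depend on the data through it.

Pourkamali-Anaraki~\cite{PA} gave an unbiased estimator of this matrix for arbitrary fixed data and a broad class of random projections. Azizyan, Krishnamurthy, and Singh~\cite{AKS} proved error bounds for an estimator of the same type, together with worst-case lower bounds. These estimators average one independent term per sample. Their compression error therefore decays like $n^{-1/2}$, and it never becomes negligible next to ordinary sampling error. This is so even if all the samples are equal.

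The experiments in~\cite{PA} show that accuracy varies considerably between data sets, and is best on a highly redundant surveillance video. That paper attributes the difference to eigenvalue decay. In this paper, we ask what accuracy is possible on a given data set if the estimator must remain unbiased for all data sets. We find that the relevant quantity is the distance from each sample to its $k$-th nearest neighbor, where $k\asymp p/m$ is the number of samples whose measurements together determine one vector. These distances can be small even when the covariance matrix has full rank and a flat spectrum.

Our contributions are as follows. (i) We give an unbiased estimator whose error is controlled by these distances for every data set, with no logarithmic factors in the bound (Theorem~\ref{thm:main}), and two polynomial-time versions (Theorem~\ref{thm:poly}). (ii) We show that it matches, to leading order, every adaptive scheme that is told the location of each sample up to its neighbor distance (Theorem~\ref{thm:local}). This yields the minimax rate $(nm/p)^{-1/2-1/d}$ in intrinsic dimension $d$ (Corollary~\ref{cor:dim}). (iii) For fixed $m$, we show that the square-root rate can be beaten exactly when $m>d$ (Theorem~\ref{thm:fixed}). The set that carries the data is unknown and need not be smooth, and no sample is observed in full.

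Section~\ref{prelim} fixes the setting and reviews earlier results. Section~\ref{estimator} describes the estimator, and Section~\ref{theory} contains the theorems and their proofs.

\section{Preliminaries}\label{prelim}

\subsection{Notation}

Bold letters denote vectors and matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(\z,\rho)$ for a closed ball, and $[n]=\{1,\ldots,n\}$, where $n\ge2$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute except in Section~\ref{sec:fixed}. The constant $C_0$ is absolute, fixed, and sufficiently large.

We use the sub-Gaussian and sub-exponential norms $\psi_2,\psi_1$ and the associated Hoeffding and Bernstein inequalities~\cite[Chapter~2]{Ver}. The unit sphere of $\RR^p$ has a $\frac14$-net with at most $9^p$ points, and $\|\mathbf M\|\le2\max\bu^T\mathbf M\bv$, where $\bu,\bv$ range over the net~\cite[Chapter~4]{Ver}.

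\subsection{Problem formulation}

The data $\X=[\x_1,\ldots,\x_n]\in\RR^{p\times n}$ are fixed and arbitrary, and the target is
\[
\C_n=\frac1n\sum_{i=1}^n\x_i\x_i^T .
\]
We observe the pairs $(\R_i,\R_i^T\x_i)$, where $\R_i\in\RR^{p\times m}$, $m<p$, are independent. Their entries are i.i.d.\ copies of a symmetric variable $r$ such that, for some $s\ge1$,
\begin{equation}\label{eq:moments}
\E r^2=1,\qquad \E r^{2l}\le s^{l-1}(2l-1)!!\quad(l=1,2,\ldots).
\end{equation}
Gaussian and Rademacher entries satisfy this with $s=1$. After scaling, so do the sparse Rademacher entries of~\cite{PA}, which are nonzero with probability $1/s$, for that value of $s$. We put
\[
\gamma:=\frac ms,\qquad N:=\frac{n\gamma}{p},\qquad k:=\Big\lceil\frac{C_0p}{\gamma}\Big\rceil .
\]
Here $\gamma$ is the compression factor of~\cite{PA}. For $s=1$, $N$ is the number of full samples that the total measurement budget would buy.

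Let $\rho_k(\z)$ be the least $\rho$ such that $B(\z,\rho)$ contains at least $k$ samples, counted with multiplicity, with $\rho_k=\infty$ if $k>n$. When finite, $\rho_k$ is $1$-Lipschitz. Define
\[
\Delta_i:=\min\{\|\x_i\|,\rho_k(\x_i)\}
\]
and
\begin{equation}\label{eq:S}
S_1:=\Big\|\frac1n\sum_i\Delta_i^2\x_i\x_i^T\Big\|,\qquad
S_2:=\frac1n\sum_i\Delta_i^4,\qquad
S_3:=\max_i\Delta_i^2 .
\end{equation}
The estimator is given none of these quantities.

\subsection{Relation to prior work}

The closest result is~\cite[Theorem~2]{AKS}. It concerns uniformly random projections, which are equivalent to Gaussian $\R_i$. Up to logarithmic factors, it is our bound~\eqref{eq:main} with $\|\x_i\|$ in place of $\Delta_i$ in~\eqref{eq:S}. Since $\Delta_i\le\|\x_i\|$, our bound is never worse in order when $m\ge C_0\log n$, and it can be arbitrarily smaller. The coordinate-sampling estimators of~\cite{PB,Chen} are also averages of per-sample terms and have square-root rates.

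Joint decoding has been studied under structural assumptions. Examples are blind compressed sensing~\cite{GE}, low-rank column-wise sensing~\cite{NV}, and the completion of unions of subspaces from local neighborhoods~\cite{EBN}. Tachella, Chen, and Davies~\cite{TCD} give dimension conditions under which an unknown signal set is identifiable from its projections. The condition $m>d$ is also familiar from almost sure recovery on a known set~\cite{BGS}. These works concern recovery of the signals or of the signal set. Our target needs a further step, because averaging approximate reconstructions leaves a bias that can exceed $n^{-1/2}$.

Several ingredients come from elsewhere. Correcting a prediction by an unbiased estimate of its residual is the difference estimator of survey sampling~\cite{SSW}. Side information and similarity between vectors are exploited in distributed mean estimation~\cite{MST,JMGKJ,VM}. The product of two independent back-projections is from~\cite{KAS}, and distance statistics like the one in Section~\ref{sec:fast} are used for mixed regression in~\cite{Kong}. The exponent $\frac12+\frac1d$ is Bakhvalov's rate for randomized integration~\cite{Bak}, which Leluc et al.~\cite{Leluc} attain with nearest-neighbor control variates. In their problem the points are visible. Here the points are hidden, and so is the information about which of them are neighbors.

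\section{The proposed unbiased covariance estimator}\label{estimator}

\subsection{Joint decoding and correction}

Take five disjoint blocks $\R_{i,1},\ldots,\R_{i,5}$ of $b=\lfloor m/5\rfloor$ columns of $\R_i$, and set
\[
\bH_{i,a}:=\frac1b\R_{i,a}\R_{i,a}^T,\qquad \|\bv\|_{i,a}^2:=\bv^T\bH_{i,a}\bv .
\]
For any known $\bc$, both $\bH_{i,a}(\x_i-\bc)$ and $\|\x_i-\bc\|_{i,a}$ can be computed from the observations. A group of $k$ nearby samples has enough measurements to determine its approximate location. Since the groups are unknown, we try all of them and then shorten the list of results.

\begin{enumerate}
\item \emph{Fit.} For each $J\subset[n]$ with $|J|=k$, let $\bc_J$ minimize $\sum_{j\in J}\|\x_j-\bc\|_{j,1}^2$, provided that
\begin{equation}\label{eq:cond}
\frac1k\sum_{j\in J}\bH_{j,1}\succeq\frac14\I .
\end{equation}
Otherwise let $\bc_J=\mathbf 0$.
\item \emph{Prune.} Put $\sigma_J:=2\max_{j\in J}\|\x_j-\bc_J\|_{j,2}$. As in the Vitali covering lemma, scan the balls $B(\bc_J,\sigma_J)$ by increasing radius, and keep a ball if it is disjoint from all balls already kept. Let $\mathcal L$ consist of $\mathbf 0$ and the centers of the kept balls.
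\item \emph{Select.} Let the prediction $\hx_i$ minimize $\|\x_i-\bc\|_{i,3}$ over $\bc\in\mathcal L$.
\item \emph{Correct.} With $\z_{i,a}:=\hx_i+\bH_{i,a}(\x_i-\hx_i)$, output
\begin{equation}\label{eq:est}
\Sig:=\frac1{2n}\sum_{i=1}^n\big(\z_{i,4}\z_{i,5}^T+\z_{i,5}\z_{i,4}^T\big).
\end{equation}
\end{enumerate}

Pruning is what lets $m$ be logarithmic in $n$. A single sample has too few measurements to choose among $\binom nk$ candidates. However, each radius $\sigma_J$ is based on $kb$ measurements, which is enough to validate all candidates at once. We will see that at most $n$ of them survive.

\subsection{Polynomial-time versions}\label{sec:fast}

The search over all $J$ can be avoided in two ways. Step~4 is unchanged in both.

\emph{Shared block.} Suppose that the sensors use one common random matrix $\R_0$ for all second blocks. For each $i$, let $J$ consist of the $k$ indices $j$ with the smallest $\|\R_0^T\x_j-\R_0^T\x_i\|$. Compute $\bc_J$ as in Step~1, and apply Step~3 to the list $\{\mathbf 0,\bc_J\}$.

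\emph{Iterated averaging.} This version keeps the $\R_i$ independent. Let $T=\lceil\log_2n\rceil$ and $k'=\lceil C_0p\log n/\gamma\rceil$. Cut each of the first three blocks into $T$ sub-blocks of $\lfloor b/T\rfloor$ columns. Start from $\hx_i=\mathbf 0$ and repeat the following $T$ times. Use three fresh sub-blocks to form $\z_i,\z_i',\z_i''$ as in Step~4, and compute
\[
D_{ij}:=(\z_i-\z_j)^T(\z_i'-\z_j').
\]
Then replace each $\hx_i$ by the average of $\z_j''$ over the $k'$ indices $j$ with the smallest $D_{ij}$.

\section{Theoretical results}\label{theory}

\subsection{An error bound for every data set}

\begin{thm}\label{thm:main}
Let $\gamma\ge C_0\log n$. For every data set, $\E\Sig=\C_n$. With probability at least $1-n^{-2}$, we have $\|\hx_i-\x_i\|\le176\Delta_i$ for all $i$, and
\begin{equation}\label{eq:main}
\|\Sig-\C_n\|\le C\left(\sqrt{\frac{S_1}{N}}+\sqrt{\frac{S_2}{\gamma N}}+\frac{S_3}{N}\right).
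\end{equation}
\end{thm}

For example, $\C_n$ is recovered exactly if every sample occurs at least $k$ times, whatever its rank.

We call an event \emph{likely} if its probability is at least $1-n^{-20}$. Each proof in this subsection intersects at most $100n^3$ events that are likely, conditionally on the blocks used earlier. The total failure probability is therefore below $n^{-2}$.

\begin{lem}\label{lem:block}
Let $\R\in\RR^{p\times b}$, $b\le p$, have i.i.d.\ entries as in~\eqref{eq:moments}. Put $\bH=\R\R^T/b$ and $\beta=b/s$, and suppose that $\beta/\log n$ exceeds a large absolute constant. Fix $\bv$ and let $\w=(\bH-\I)\bv$.
\begin{enumerate}
\item[(a)] It is likely that $\frac14\|\bv\|^2\le\bv^T\bH\bv\le4\|\bv\|^2$. For fixed $\bu$, it is likely that $|\bu^T\w|\le C\sqrt{\log n/\beta}\,\|\bu\|\|\bv\|$.
\item[(b)] Let $\tw=\w\,1\{\bv^T\bH\bv\le4\|\bv\|^2\}$. For all unit vectors $\bu$,
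\[
\|\bu^T\tw\|_{\psi_2}\le\frac{C\|\bv\|}{\sqrt\beta},\qquad |\E\,\bu^T\tw|\le\frac{\|\bv\|}{n\sqrt\beta}.
\]
\item[(c)] If $k\beta/p$ exceeds a large absolute constant, it is likely that the average of $k$ independent copies of $\bH$ is at least $\frac14\I$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $\bu,\bv$ to be unit vectors, and let $\br$ be a column of $\R$. In the expansion of $\E(\br^T\bv)^{2l}$, only monomials with even exponents survive. Each is at most $s^{l-1}$ times its Gaussian counterpart. By Cauchy--Schwarz,
\[
\E|(\br^T\bu)(\br^T\bv)|^l\le s^{l-1}(2l-1)!!\le l!\,(2s)^{l-1}.
\]
Bernstein's inequality in moment form~\cite[Section~2.8]{BLM} gives, for any number of columns,
\begin{equation}\label{eq:bern}
\PP(|\bu^T\w|>t)\le2\exp\Big(-\frac{\beta t^2}{8+4t}\Big).
\end{equation}
This proves (a). For (c), apply~\eqref{eq:bern} with $kb$ columns and $t=3/8$ to all pairs of points in a net, and note that $p\ge\beta$.

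For (b), we show that $\PP(|\bu^T\tw|>t)\le2e^{-c\beta t^2}$. For $t\le10$ this follows from~\eqref{eq:bern}. If $\tw\ne\mathbf 0$, then $|\bu^T\bH\bv|\le2(\bu^T\bH\bu)^{1/2}$. So for $t>10$, the event $|\bu^T\tw|>t$ forces $\bu^T\bH\bu>1+t^2/8$, and~\eqref{eq:bern} applies again. Finally, $\E\w=\mathbf 0$ and $\E(\bu^T\w)^2\le3/\beta$. Hence $|\E\,\bu^T\tw|\le(3/\beta)^{1/2}n^{-10}$ by Cauchy--Schwarz and (a).
\end{proof}

\begin{lem}\label{lem:correct}
Let $\gamma\ge C_0\log n$, and let the $\hx_i$ be deterministic with $\|\hx_i-\x_i\|\le\tau_i$. Then~\eqref{eq:est} is unbiased. On an intersection of $2n+1$ likely events, it satisfies~\eqref{eq:main} with $\tau_i$ in place of $\Delta_i$ in~\eqref{eq:S}.
\end{lem}

\begin{proof}
Write $\z_{i,4}=\x_i+\w_i$ and $\z_{i,5}=\x_i+\w_i'$. The $2n$ vectors $\w_i,\w_i'$ are independent and centered, and $n(\Sig-\C_n)$ is the symmetric part of
\[
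\sum_i\x_i\w_i'^T+\sum_i\w_i\x_i^T+\sum_i\w_i\w_i'^T .
\]
This has mean zero. Lemma~\ref{lem:block} applies with $\beta\ge\gamma/10$, and on $2n$ likely events we may replace $\w_i,\w_i'$ by $\tw_i,\tw_i'$.

Fix unit vectors $\bu,\bv$. The product $(\bu^T\tw_i)(\bv^T\tw_i')$ has $\psi_1$ norm at most $C\tau_i^2/\beta$. By Hoeffding's and Bernstein's inequalities, each of the bounds
\begin{align*}
\Big|\sum_i(\bu^T\x_i)(\bv^T\tw_i')\Big|&\le C\Big(\frac p\beta\sum_i\tau_i^2(\bu^T\x_i)^2\Big)^{1/2},\\
\Big|\sum_i(\bu^T\tw_i)(\bv^T\tw_i')\Big|&\le\frac C\beta\Big[\Big(p\sum_i\tau_i^4\Big)^{1/2}+p\max_i\tau_i^2\Big]
\end{align*}
fails with probability at most $2e^{-6p}$. The means of the two sums are absorbed by the right-hand sides, by Lemma~\ref{lem:block}(b) and Cauchy--Schwarz. The remaining linear term is treated in the same way. Take a union bound over the $81^p$ pairs of net points and divide by $n$.
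\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k>n$, then $\hx_i=\mathbf 0$ and $\Delta_i=\|\x_i\|$, and Lemma~\ref{lem:correct} applies directly. So let $k\le n$.

Suppose that $J$ satisfies~\eqref{eq:cond}, and let $\z$ be any vector. By least squares, the stacked vector $(\R_{j,1}^T(\bc_J-\z))_{j\in J}$ is an orthogonal projection of $(\R_{j,1}^T(\x_j-\z))_{j\in J}$. Therefore
\begin{equation}\label{eq:ls}
\|\bc_J-\z\|^2\le\frac4k\sum_{j\in J}\|\x_j-\z\|_{j,1}^2 .
\end{equation}
Taking $\z=\mathbf 0$ shows that every $\hx_i$ has finite moments. Unbiasedness now follows from Lemma~\ref{lem:correct} by conditioning on the first three blocks.

First, the list is short. Condition on the first blocks. If $B(\bc_J,\sigma_J)$ contains no sample, then $\|\x_j-\bc_J\|_{j,2}<\frac12\|\x_j-\bc_J\|$ for every $j\in J$. These $k$ events are independent, so they all occur with probability at most $n^{-20k}$. There are at most $n^k$ sets $J$. Outside an event of probability $n^{-19}$, every ball thus contains a sample. The kept balls are disjoint, so $|\mathcal L|\le n+1$.

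Next, the list has a point near every sample. Fix $i$, write $\rho=\rho_k(\x_i)$, and let $J$ index $k$ samples in $B(\x_i,\rho)$. This set is deterministic. Lemma~\ref{lem:block}(a),(c) and~\eqref{eq:ls} give $\|\bc_J-\x_i\|\le4\rho$. Then $\|\x_j-\bc_J\|\le5\rho$ for $j\in J$, and Lemma~\ref{lem:block}(a) gives $\sigma_J\le20\rho$. The ball $B(\bc_J,\sigma_J)$ meets a kept ball of no larger radius, whose center is within $44\rho$ of $\x_i$. Since $\mathbf 0\in\mathcal L$, we have $\dist(\x_i,\mathcal L)\le44\Delta_i$.

Finally, $\mathcal L$ is independent of the third blocks. Applying Lemma~\ref{lem:block}(a) to the at most $n(n+1)$ vectors $\x_i-\bc$ gives $\|\hx_i-\x_i\|\le4\dist(\x_i,\mathcal L)\le176\Delta_i$. Lemma~\ref{lem:correct} completes the proof.
\end{proof}

For sparse Rademacher matrices with $s\ge2$, the condition on $\gamma$ is necessary up to its constant. Let each $\x_i$ be $\mathbf 0$ or the first coordinate vector, by a fair coin. For $n\gg k$, all $\Delta_i$ vanish with high probability, so~\eqref{eq:main} would assert exact recovery. But the first row of $\R_i$ is zero with probability at least $e^{-2\gamma}$. If $\gamma\le\frac14\log n$, then with high probability some coin is not observed at all.

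\begin{thm}\label{thm:poly}
Both estimators of Section~\ref{sec:fast} use a number of arithmetic operations polynomial in $n$ and $p$.
\begin{enumerate}
\item[(a)] The shared-block estimator satisfies Theorem~\ref{thm:main}.
\item[(b)] Let $\gamma\ge C_0\sqrt p\log^{3/2}n$ and $k'\le n$. The iterated-averaging estimator is unbiased. With probability at least $1-n^{-2}$, it satisfies~\eqref{eq:main} with $\Delta_i$ replaced by $\rho_{k'}(\x_i)+\max_j\|\x_j\|/n$.
\end{enumerate}
\end{thm}

\begin{proof}
The operation counts are immediate. In both cases the predictions have finite moments and are independent of the last two blocks. By Lemma~\ref{lem:correct}, it suffices to bound $\|\hx_i-\x_i\|$.

(a) By Lemma~\ref{lem:block}(a), $\R_0^T/\sqrt b$ preserves all pairwise distances within a factor of $2$. The chosen samples thus lie within $4\rho_k(\x_i)$ of $\x_i$. The choice is independent of the first blocks, so Lemma~\ref{lem:block} and~\eqref{eq:ls} give $\|\bc_J-\x_i\|\le16\rho_k(\x_i)$. Step~3 then gives $\|\hx_i-\x_i\|\le64\Delta_i$.

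(b) Put $\rho_i=\rho_{k'}(\x_i)$. We show by induction that after $t$ rounds,
\[
\|\hx_i-\x_i\|\le\tau_i:=4\rho_i+2^{-t}\max_j\|\x_j\|\qquad\text{for all }i.
\]
This holds for $t=0$. Note that $\tau_j\le\tau_i+4\|\x_i-\x_j\|$. The sub-blocks have $\beta\ge cC_0\sqrt{p\log n}$ and $k'\beta\ge cC_0p$.

Condition on the first $t$ rounds. Write $\z_i=\x_i+\w_i$, and define $\w_i',\w_i''$ likewise. For any fixed index set $J$, Lemma~\ref{lem:block}(b), Hoeffding's inequality, and a net show that, on likely events,
\begin{equation}\label{eq:avg}
\Big\|\frac1{|J|}\sum_{j\in J}\w_j\Big\|\le C\sqrt{\frac p{|J|\beta}}\,\max_{j\in J}\tau_j .
\end{equation}
With $\bv=\x_i-\x_j$, we have
\[
D_{ij}-\|\bv\|^2=\bv^T(\w_i-\w_j)+(\bv+\w_i-\w_j)^T(\w_i'-\w_j').
\]
Lemma~\ref{lem:block}(a) and~\eqref{eq:avg} with $|J|=1$ give
\[
\big|D_{ij}-\|\bv\|^2\big|\le C\sqrt{\frac{\log n}\beta}\,\|\bv\|(\tau_i+\tau_j)+\frac{C\sqrt{p\log n}}\beta(\tau_i+\tau_j)^2\le\frac{\|\bv\|^2}2+\frac{\tau_i^2}{256},
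\]
since $C_0$ is large. At least $k'$ indices have $\|\bv\|\le\rho_i$. Every chosen index therefore has $\|\x_i-\x_j\|\le2\rho_i+\tau_i/8$, and hence $\tau_j\le4\tau_i$. The chosen set is independent of the $\w_j''$, so by~\eqref{eq:avg} their average has norm at most $\tau_i/4$. The new error is at most $2\rho_i+\tau_i/2$, which is the claim for $t+1$.
\end{proof}

\subsection{Optimality}

In this subsection $s=1$, so $N=nm/p$, and we assume $C_0\log n\le m\le p/2$. An \emph{adaptive scheme} makes measurements $\br^T\x_i$ one at a time, at most $m$ for each $i$, and then outputs an estimate. It may choose $i$ and $\br$ at random and in light of all earlier answers, and it may be biased.

Given $\X$, let $\mathcal U(\X)$ consist of all data sets $\X'$ with $\|\x_i'-\x_i\|\le\Delta_i$ for every $i$. We write $\C_n'$ for the sample covariance matrix of $\X'$.

\begin{thm}\label{thm:local}
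Fix any $\X$, and put $\varepsilon=\sqrt{(S_1+S_2)/N}$ and $L=\max_i\|\x_i\|\Delta_i$.
\begin{enumerate}
\item[(a)] On every $\X'\in\mathcal U(\X)$, the estimator~\eqref{eq:est} has error at most $C(\varepsilon+L/N)$ with probability at least $1-n^{-2}$.
\item[(b)] For every adaptive scheme, even one that knows $\X$, there is an $\X'\in\mathcal U(\X)$ on which its error is at least $\varepsilon/48-L/N$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

The lower bound moves groups of samples together. Each group is too small for its measurements to reveal the common displacement.

\begin{lem}\label{lem:lower}
Fix a unit vector $\bu$, vectors $\bv_i$, real numbers $t_i$, and a partition of $[n]$ into groups of size at most $q:=\lfloor p/(2m)\rfloor$. For each group $G$, draw $\bg_G\sim\mathcal N(\mathbf 0,\I-\bu\bu^T)$ independently, and put
\[
\x_i'=\bv_i+\frac{t_i}{\sqrt p}\bg_G\quad(i\in G),\qquad a_G=\sum_{i\in G}t_i\bu^T\bv_i .
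\]
For every adaptive scheme, with probability at least $1/2$, all $\|\bg_G\|\le2\sqrt p$ and the error is at least $\frac1{3n}(\sum_Ga_G^2)^{1/2}$.
\end{lem}

\begin{proof}
Since $\bg_G\perp\bu$,
\[
\C_n'\bu=\frac1n\sum_i(\bu^T\bv_i)\bv_i+\frac1{n\sqrt p}\sum_Ga_G\bg_G .
\]
Each measurement reveals one linear functional of one $\bg_G$. By induction on the measurements, the $\bg_G$ remain independent and Gaussian given the transcript. Their conditional covariances are orthogonal projections of rank at least $p-1-qm\ge p/4$.

Put $V=n^{-2}\sum_Ga_G^2$, which we may assume is positive. Then $\C_n'\bu$ is conditionally Gaussian, with a covariance $\boldsymbol\Gamma$ such that $\tr\boldsymbol\Gamma\ge V/4$ and $\|\boldsymbol\Gamma\|\le V/p$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure~\cite{And}. By Chebyshev's inequality, any estimate of $\C_n'\bu$ therefore has squared error below $\frac12\tr\boldsymbol\Gamma$ with probability at most $8\|\boldsymbol\Gamma\|/\tr\boldsymbol\Gamma\le32/p$. Also, some $\|\bg_G\|$ exceeds $2\sqrt p$ with probability at most $ne^{-p/2}$. These two probabilities sum to less than $1/2$.
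\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(a) We claim that $\Delta_i'\le4\Delta_i$, where primes refer to $\X'$. If $\Delta_i=\|\x_i\|$, then $\|\x_i'\|\le2\Delta_i$. Otherwise, $k$ samples $\x_j$ lie in $B(\x_i,\Delta_i)$. Each has $\Delta_j\le2\Delta_i$, so $\|\x_j'-\x_i'\|\le4\Delta_i$. It follows that $S_1'\le32(S_1+S_2)$, $S_2'\le256S_2$, and $S_3'\le16L$. Now apply Theorem~\ref{thm:main}.

(b) Choose a unit $\bu$ with $\sum_i\Delta_i^2(\bu^T\x_i)^2=nS_1$, and signs $\epsilon_i$ with $\epsilon_i\bu^T\x_i\ge0$. In Lemma~\ref{lem:lower}, take $\bv_i=\x_i+\epsilon_i\Delta_i\bu/2$ and $t_i=\epsilon_i\Delta_i/4$. Then $\X'\in\mathcal U(\X)$ whenever all $\|\bg_G\|\le2\sqrt p$. The numbers
\[
a_i:=t_i\bu^T\bv_i=\frac{\Delta_i}4\Big(|\bu^T\x_i|+\frac{\Delta_i}2\Big)
\]
lie in $[0,L]$, and $\sum_ia_i^2\ge n(S_1+S_2)/64$. Sort them in decreasing order and form consecutive groups of size $q$, the last possibly smaller. Each $a_G^2$ is at least $q$ times the sum of $a_i^2$ over the next group. Hence
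\[
\sum_Ga_G^2\ge q\sum_ia_i^2-q^2L^2 .
\]
Since $p/(4m)\le q\le p/(2m)$, the lemma gives error at least $\varepsilon/48-L/N$. Averaging over the $\bg_G$ produces a fixed $\X'$.
\end{proof}

\begin{cor}\label{cor:dim}
Let $d\ge3$, $A\ge1$, and $N\ge1$. Consider the data sets in the unit ball that can be covered by $(A/\delta)^d$ balls of radius $\delta$, for every $\delta\in(0,1]$. Put
\[
\varepsilon_*=N^{-1/2}\min\{1,AN^{-1/d}\}.
\]
On each such data set, the estimator~\eqref{eq:est} has error at most $C\varepsilon_*$ with probability at least $1-n^{-2}$. Every adaptive scheme has error at least $c\varepsilon_*$, with probability at least $1/2$, on one of them.
\end{cor}

\begin{proof}
A sample with $\Delta_i>2\delta$ lies in a covering ball that holds fewer than $k$ samples. So at most $k(A/\delta)^d$ samples have this property. With $t_0=2A(k/n)^{1/d}$,
\[
\max\{S_1,S_2\}\le\frac1n\sum_i\Delta_i^2\le\int_0^12t\min\{1,(t_0/t)^d\}\,dt\le\min\{1,3t_0^2\}.
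\]
Since $k/n\le C/N$ and $S_3/N\le1/N\le\varepsilon_*$, Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, use Lemma~\ref{lem:lower} with $K=\lceil n/q\rceil\le5N$ groups, $\bv_i=\bu/2$, and $t_i=t:=\frac14\min\{1,AK^{-1/d}\}$. On the event in the lemma, the data take at most $K$ values, all in $B(\bu/2,2t)$. They belong to the class because $K\le(A/\delta)^d$ for $\delta<2t$. Finally $\sum_Ga_G^2\ge t^2n^2/(4K)$, so the error is at least $t/(6\sqrt K)$.
\end{proof}

The same construction shows that the order of $k$ cannot be reduced. Data in which every sample occurs $q$ times do not in general permit exact recovery.

\subsection{The threshold for a fixed number of measurements}\label{sec:fixed}

We now take Gaussian $\R_i$, fix $m<p$, and let $n$ grow. Here dimension is measured in the sense of Assouad. For real $d>0$ and $A\ge1$, let $\mathcal X_n(d,A)$ consist of the data sets in the unit ball with the following property: whenever $0<\delta\le\rho$, every ball of radius $\rho$ contains at most $A(\rho/\delta)^d$ points of any $\delta$-separated subset of the data. For suitable $A$, this includes all data on a given compact smooth $d$-dimensional manifold in the unit ball. It also allows fractal sets. Define
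\[
\mathcal E_n:=\inf_{\Sig}\ \sup_{\X\in\mathcal X_n(d,A)}\big(\E\|\Sig-\C_n\|^2\big)^{1/2}.
\]
In this subsection, estimators may use $d$ and $A$. Constants may depend on $p,m,d,A$ and on the $f,\eta$ below, but never on $n$, $\X$, or a scale $\delta$.

\begin{thm}\label{thm:fixed}
Let $A$ be sufficiently large in terms of $p$. Then $\mathcal E_n=o(n^{-1/2})$ if and only if $m>d$. More precisely:
\begin{enumerate}
\item[(a)] If $m\le d$, then $\mathcal E_n\ge cn^{-1/2}$.
\item[(b)] Let $m>d$ and $0<\eta<\min\{1,m-d\}$. For every $f\in C^\infty(\RR^p)$ there is an estimator $\widehat F$ such that, on all of $\mathcal X_n(d,A)$,
\[
\E\Big(\widehat F-\frac1n\sum_if(\x_i)\Big)^2\le Cn^{-1-\eta/(2d+1)} .
\]
In particular, $\mathcal E_n^2\le Cn^{-1-\eta/(2d+1)}$.
\item[(c)] If $d>2$ and $m>d+3$, then $\mathcal E_n\le Cn^{-1/2}(\log n/n)^{1/d}$, and an unbiased estimator achieves this. For integer $d$, also $\mathcal E_n\ge cn^{-1/2-1/d}$.
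\end{enumerate}
\end{thm}

Suppose that the samples are drawn i.i.d.\ from an unknown law whose support has the above property with $d<m$. Then part (b) gives $\sqrt n(\Sig-\C_n)\to0$. As an estimate of the population covariance, $\Sig$ thus has the same limit law as the uncompressed $\C_n$.

The difficulty in (b) is that no measurement can be set aside for a correction step when $m-1\le d$. We first learn a finite set that is close to nearly all samples. We then build an estimator that uses all $m$ measurements, has small variance, and is exactly unbiased near that set.

Let $\bP_i$ be the orthogonal projection onto the range of $\R_i$. It is uniformly distributed, and $\bP_i\x_i$ is observed. We write $\bP$ for a generic copy. For $\delta\in(0,1]$, let $\mathcal Q_\delta$ be the family of nonempty subsets $Q$ of $B(\mathbf 0,2)\cap\frac\delta{8\sqrt p}\mathbb Z^p$ such that
\[
|Q\cap B(\x,\rho)|\le4^dA(\rho/\delta)^d\qquad\text{for all $\x$ and all }\rho\ge\delta .
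\]
Then $|Q|\le C\delta^{-d}$ and $\log|\mathcal Q_\delta|\le C\delta^{-d}\log(2/\delta)$. For a point $\x$ and $\bc\in Q$, put $\omega_\bc=1+\|\x-\bc\|/\delta$. We use two estimates, valid for $t\ge1$ and $a>d$:
\begin{equation}\label{eq:two}
\PP\big(\|\bP(\x-\bc)\|\le t\delta\big)\le Ct^m\omega_\bc^{-m},\qquad
\sum_{\bc\in Q:\ \omega_\bc\ge t}\omega_\bc^{-a}\le C_at^{d-a}.
\end{equation}
The first holds because $\|\bP\bv\|^2/\|\bv\|^2$ has the $\mathrm{Beta}(\frac m2,\frac{p-m}2)$ law. The second follows by summing over dyadic shells.

\begin{lem}\label{lem:net}
Let $m>d$ and $\X\in\mathcal X_n(d,A)$. Let $I\subset[n]$ contain each index independently with probability $1/2$. There is a constant $\lambda\ge3$ with the following property. From the observations outside $I$, one can choose $Q_\delta\in\mathcal Q_\delta$ such that $Z_\delta:=|\{i:\dist(\x_i,Q_\delta)>\lambda\delta\}|$ satisfies
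\[
(\E Z_\delta^2)^{1/2}\le C\delta^{-d}\log(2/\delta).
\]
\end{lem}

\begin{proof}
Say that $Q$ \emph{explains} sample $j$ if $\|\bP_j(\x_j-\bc)\|\le\delta$ for some $\bc\in Q$. Let $Q_\delta$ be the first member of $\mathcal Q_\delta$, in a fixed order, that explains all $j\notin I$. One exists: take a maximal $\delta/2$-separated subset of the data and round it to the lattice.

By~\eqref{eq:two}, a fixed $Q$ explains a sample at distance more than $\lambda\delta$ from it with probability at most $C\lambda^{d-m}$. Choose $\lambda$ so that this is at most $1/2$. If $Q$ has $z$ such distant samples, it explains all $j\notin I$ with probability at most $(3/4)^z$. Hence $\PP(Z_\delta\ge z)\le|\mathcal Q_\delta|(3/4)^z$, and the claim follows by integration.
\end{proof}

\begin{lem}\label{lem:debias}
Let $m,\eta,f$ be as in Theorem~\ref{thm:fixed}(b), and let $Q\in\mathcal Q_\delta$. There is a function $g(\bP,\x)$, depending on $\x$ only through $\bP\x$, such that $|g|\le C$ and, whenever $\dist(\x,Q)\le\lambda\delta$,
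\[
\E g(\bP,\x)=f(\x),\qquad \E\big(g(\bP,\x)-f(\x)\big)^2\le C\delta^\eta .
\]
If $p-m$ is odd, $g$ may also use independent auxiliary randomness.
\end{lem}

\begin{proof}
We may assume that $\nu:=p-m$ is even. Otherwise, append a zero coordinate to $\x$ and to the points of $Q$, append a simulated Gaussian row to $\R$, and work in $\RR^{p+1}$. The bounds~\eqref{eq:two} remain valid there.

All derivatives below are in $\x$. Put $\|\phi\|_{(l)}=\max_{|\alpha|\le l}\delta^{|\alpha|}\sup|\partial^\alpha\phi|$ and $U=\{\x:\dist(\x,Q)<3\lambda\delta\}$. Mollifying an indicator function gives a smooth $\chi$, supported in $U$, with $\chi=1$ where $\dist(\x,Q)\le\lambda\delta$ and $\|\chi\|_{(l)}\le C_l$.

\emph{Step 1: an estimator with small, smooth bias.} Define
\[
\psi_\bc=\Big(1+\frac{\|\bP(\x-\bc)\|^2}{\delta^2}\Big)^{-m},\qquad W=\sum_{\bc\in Q}\psi_\bc,\qquad h_0=\sum_{\bc\in Q}\frac{\psi_\bc}Wf(\bc).
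\]
Then $|h_0|\le C$ and $W\le|Q|$ everywhere, and $W\ge c$ on $U$. Summing the first bound in~\eqref{eq:two} over dyadic $t$ gives $\E\psi_\bc\le C\omega_\bc^{-m}$.

Each of the functions $F=\psi_\bc$, $W$, $\psi_\bc/W$ satisfies $|\partial^\alpha F|\le C_\alpha\delta^{-|\alpha|}F$. On $U$ the quantity $\delta\omega_\bc$ is bounded, so
\[
\delta^{|\alpha|}\big|\partial^\alpha(f(\x)-f(\bc))\big|\le C_\alpha\delta\omega_\bc\le C_\alpha(\delta\omega_\bc)^\eta .
\]
Since $m-\eta>d$, Leibniz's rule and~\eqref{eq:two} give, on $U$,
\begin{equation}\label{eq:h0}
\delta^{|\alpha|}\,\E|\partial^\alpha(f-h_0)|\le C_\alpha\delta^\eta\sum_\bc\omega_\bc^{\eta-m}\le C_\alpha\delta^\eta .
\end{equation}
We also need a moment of $W$. Put $\epsilon=\eta/m$. By H\"older's inequality with weights $\omega_\bc^{-m}$, and because $\psi_\bc\le1$,
\begin{equation}\label{eq:W}
\E W^{1+\epsilon}\le\Big(\sum_\bc\omega_\bc^{-m}\Big)^\epsilon\sum_\bc\omega_\bc^\eta\,\E\psi_\bc\le C .
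\end{equation}

\emph{Step 2: unbiased estimation of a function supported in $U$.} For smooth, compactly supported $\phi$, put
\[
\mathcal T\phi(\bP,\x)=c_{p,m}\int_{\ker\bP}\big((-\nabla^2)^{\nu/2}\phi\big)(\x+\z)\,d\z .
\]
This depends on $\x$ only through $\bP\x$. For the right constant $c_{p,m}$, we have $\E\,\mathcal T\phi=\phi$. This is the classical inversion formula for the $\nu$-plane transform~\cite{Hel}. Indeed, the integral is a constant multiple of the integral of $\|\xi\|^\nu\widehat\phi(\xi)e^{\mathrm i\xi^T\x}$ over the range of $\bP$, and the average of Lebesgue measure on that range is a constant multiple of $\|\xi\|^{-\nu}d\xi$.

Let $\phi$ be supported in $U$. Each ball $B(\bc,3\lambda\delta)$ met by the plane $\x+\ker\bP$ has $\psi_\bc\ge c$, and meets the plane in volume at most $C\delta^\nu$. Since $\nu$ is even, the integrand is supported in these balls. Thus
\begin{equation}\label{eq:T}
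\delta^{|\alpha|}|\partial^\alpha\mathcal T\phi|\le C\|\phi\|_{(\nu+|\alpha|)}\,W .
\end{equation}

\emph{Step 3: repeated correction.} Applying $\mathcal T$ to the bias of $h_0$ would remove it, but $W$ may have a large second moment. We therefore truncate, and then correct the bias caused by truncation. Fix a smooth $\theta$ with $\theta=1$ on $[0,1]$ and $\theta=0$ on $[2,\infty)$, and let $M=\delta^{-\eta/2}$. Define
\[
\phi_0=\chi\,(f-\E h_0),\qquad h_{j+1}=\theta(W/M)\,\mathcal T\phi_j,\qquad \phi_{j+1}=\chi\,(\phi_j-\E h_{j+1}).
\]
By Step~2, $\phi_{j+1}=\chi\,\E[(1-\theta(W/M))\mathcal T\phi_j]$. The function $1-\theta(W/M)$ and its derivatives vanish where $W<M$. Its derivative of order $\alpha$ is at most $C_\alpha\delta^{-|\alpha|}$, because it is constant where $W\ge2M$. So~\eqref{eq:T} and~\eqref{eq:W} give
\[
\|\phi_{j+1}\|_{(l)}\le C_l\|\phi_j\|_{(l+\nu)}\sup_\x\E[W\,1\{W\ge M\}]\le C_lM^{-\epsilon}\|\phi_j\|_{(l+\nu)} .
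\]
Together with~\eqref{eq:h0}, this shows that $\|\phi_j\|_{(\nu)}\le C_j\delta^\eta M^{-\epsilon j}$.

Take $K=\lceil2d/(\eta\epsilon)\rceil$, which does not depend on $\delta$, and set
\[
g=h_0+h_1+\cdots+h_K+\mathcal T\phi_K .
\]
Where $\chi=1$, the expectations telescope to $\E g=\E h_0+\phi_0=f$. By~\eqref{eq:T}, we have $|h_j|\le CM\delta^\eta=C\delta^{\eta/2}$ for $1\le j\le K$, and $|\mathcal T\phi_K|\le C|Q|\delta^{\eta+d}\le C\delta^\eta$. Hence $|g-h_0|\le C\delta^{\eta/2}$ everywhere. Finally, on $U$, $\E(h_0-f)^2\le C\,\E|h_0-f|\le C\delta^\eta$ by~\eqref{eq:h0}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Split $[n]$ at random into $I$ and its complement. We describe the treatment of the samples in $I$. The other samples are treated in the same way, with the roles of the two sets exchanged.

\emph{Part (b).} Take $Q_\delta$ from Lemma~\ref{lem:net} and the corresponding $g$ from Lemma~\ref{lem:debias}. Estimate $f(\x_i)$ by $g(\bP_i,\x_i)$ for $i\in I$, and let $\widehat F$ be the average of all $n$ estimates. Given $I$ and $Q_\delta$, the errors for $i\in I$ are independent and bounded. All but at most $Z_\delta$ of them have mean zero and variance at most $C\delta^\eta$. Adding the two halves,
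\[
\E\Big(\widehat F-\frac1n\sum_if(\x_i)\Big)^2\le\frac{C\delta^\eta}n+\frac{C\delta^{-2d}\log^2(2/\delta)}{n^2}.
\]
Choose $\delta=n^{-1/(2d+1)}$. For the covariance, apply this to each entry of $\x\x^T$.

\emph{Upper bound in (c).} Set aside the last column $\br_i$ of $\R_i$, and define $\bP_i$ from the other $m-1>d+2$ columns. Construct $Q_\delta$ for all dyadic $\delta\in[\delta_*,1]$, where $\delta_*\asymp(\log n/n)^{1/d}$. For $i\in I$, find the smallest such $\delta$ at which some $\bc\in Q_\delta$ has $\|\bP_i(\x_i-\bc)\|\le\lambda\delta$, and let $\hx_i$ be that point.

Let $\delta_i$ be the smallest of these scales with $\dist(\x_i,Q_\delta)\le\lambda\delta$. It exists because $\lambda\ge3$, and the selected scale is at most $\delta_i$. Conditionally on $I$ and the sets $Q_\delta$, \eqref{eq:two} gives
\[
\E\|\hx_i-\x_i\|^2\le C\sum_{\delta\le\delta_i}\delta^2\sum_{\bc\in Q_\delta}\omega_\bc^{2-(m-1)}\le C\delta_i^2 .
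\]
If $\delta_i=2\delta>\delta_*$, then $i$ is counted by $Z_\delta$. Since $d>2$,
\[
\E\sum_{i\in I}\delta_i^2\le n\delta_*^2+\sum_{\delta\ge\delta_*}4\delta^2\,\E Z_\delta\le Cn\delta_*^2 .
\]
Now put $y_i=\br_i^T(\x_i-\hx_i)$, and average over $i$ the matrices
\[
\hx_i\hx_i^T+y_i(\hx_i\br_i^T+\br_i\hx_i^T)+\tfrac12y_i^2(\br_i\br_i^T-\I).
\]
Given all the predictions, these matrices are independent. They have means $\x_i\x_i^T$, because $\E[(\br^T\bv)^2(\br\br^T-\I)]=2\bv\bv^T$. Their entries have variance at most $C\|\hx_i-\x_i\|^2$. The mean squared error is therefore at most $C\delta_*^2/n$.

\emph{Lower bounds.} Fix an $(m+1)$-dimensional subspace $V$. Let $\x_i=\bv_i+t\bu_i$, where the $\bu_i$ are independent and uniform on the unit sphere of $V$, and the $\bv_i$ are known with $\|\bv_i\|\ge t+\frac14$. Almost surely $V\cap\ker\R_i^T$ is spanned by one unit vector $\w_i$. Given all observations, the samples are independent, and $\x_i$ is uniform on two points $\bar\x_i\pm t\zeta_i\w_i$. Here $\zeta_i=|\w_i^T\bu_i|$ and $\|\bar\x_i\|\ge\frac14$. The conditional variance of $\x_i\x_i^T$ in Frobenius norm is
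\[
t^2\zeta_i^2\|\bar\x_i\w_i^T+\w_i\bar\x_i^T\|_F^2\ge t^2\zeta_i^2/8 .
\]
Since $\E\zeta_i^2=1/(m+1)$, every estimator has mean squared error at least $ct^2/n$ under this prior.

For (a), take $t=\frac14$ and all $\bv_i$ equal to a vector $\bv$ of norm $\frac12$. The data lie on a sphere of dimension $m\le d$. For (c), take the $\bv_i$ to be distinct points of a $d$-dimensional grid in $B(\bv,\frac18)$, with spacing $4t\asymp n^{-1/d}$. In both cases the data belong to $\mathcal X_n(d,A)$ once $A$ is large enough.
\end{proof}

\section{Conclusions}

The square-root rate of compressive covariance estimation is a worst-case phenomenon. An estimator can stay unbiased for every data set while its error scales with the distances between neighboring samples. Locally, prior knowledge of the samples at that scale and adaptive measurements improve the leading term by at most a constant factor. With a fixed number of Gaussian measurements, the loss from compression vanishes asymptotically exactly when that number exceeds the intrinsic dimension.

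Our results are theoretical, and the constants are not optimized. Joint decoding also requires storing the measurements, which the running average of~\cite{PA} does not. Two questions remain open. The first is whether Theorem~\ref{thm:main} can be attained in polynomial time with fully independent matrices and $m$ of order $\log n$. The second is the optimal exponent in Theorem~\ref{thm:fixed} when $d<m\le d+3$.

\end{document}
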